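\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip,a4wide}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\RR{\mathbb{R}}
\def\FF{\mathfrak{F}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Adaptive Kalman Filter with Finite Memory:\\ a Staircase of Minimax Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable Gaussian AR process of dimension $n$ is observed through one noisy linear output, and the system depends on $d$ unknown parameters. We consider approximations of the steady-state Kalman filter which keep one of $N_T$ states between observations. They have a free clock and free randomization, and must be accurate at all times $t\in[\varepsilon T,T]$. Under controllability and identifiability conditions we find the local minimax value of the normalized mean square error, as $T\to\infty$ and then $\varepsilon\to0$, for $N_T=[T^\alpha]$ and every $\alpha$ outside $d$ thresholds. This value is infinite for $\alpha<(n+d+1)/2$. It falls to explicit constants at $\alpha=(n+d+k)/2$, $k=1,\ldots,d$, does not change in between, and reaches the unrestricted bound only at the last threshold. The thresholds are located up to a power of $\ln T$. In the scalar model with one unknown parameter, efficiency takes $\frac32\log_2T+O(\ln\ln T)$ bits. The lower bound rests on a discrete inequality of Aleksandrov--Krylov type for martingales.
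\end{abstract}

\section{Introduction}

Consider the system
\begin{align}
\label{model}
X_t=f\,Y_{t-1}+\sigma\,w_t,\qquad Y_t=a\,Y_{t-1}+b\,v_t,\qquad t=1,\ldots,T,
\end{align}
in which only the scalar series $X_t$ is observed. The hidden AR process $Y_t$ takes values in $\RR^n$, and the noises $w_t\in\RR$, $v_t\in\RR^n$ are independent standard Gaussian. The row $f$, the matrices $a,b$ and the number $\sigma>0$ are known functions of an unknown parameter $\vartheta\in\Theta\subset\RR^d$.

As in \cite{Kut23}, the Kalman filter is taken in its steady state. Thus $Y_0\sim{\cal N}(0,\gamma)$ is independent of the noises, and $\gamma$ is the stabilizing solution of
\[
\gamma=a\gamma a^\top+bb^\top-PKK^\top,\qquad P=\sigma^2+f\gamma f^\top,\qquad K=a\gamma f^\top/P .
\]
With $A=a-Kf$, the conditional expectation $m_t(\vartheta)=\Ex_\vartheta(Y_t|X_1,\ldots,X_t)$ satisfies
\begin{align}
\label{kalman}
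m_t(\vartheta)=A\,m_{t-1}(\vartheta)+K\,X_t,\qquad m_0(\vartheta)=0 .
\end{align}

For $n=1$, Kutoyants \cite{Kut23} approximates $m_t(\vartheta)$ by a recurrent adaptive filter whose normalized mean square error attains a local minimax bound. Continuous time models are treated in \cite{Kut23a,Kut25}. The constant in this bound cannot be lowered. What can still be reduced is the information carried from one step to the next. The equations of \cite[Remark 8]{Kut23} carry five real numbers: a preliminary estimator, the filter and its derivative at this estimator, the One-step MLE-process, and the output. We determine how much memory is necessary, and what is lost when less is available.

A \emph{filter with $N$ states} is a recursion
\begin{align}
\label{machine}
S_0=1,\qquad S_t=F_t(S_{t-1},X_t,U)\in\{1,\ldots,N\},\qquad \hat m_t=G_t(S_t,U)\in\RR^n .
\end{align}
Here $F_t,G_t$ are arbitrary measurable maps, which may depend on $T$, and $U$ is a source of random numbers independent of the system. We use the criterion of \cite{Kut23}, taken uniformly in time:
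\[
\Risk_T(\hat m;\vartheta_0,\nu,\varepsilon)=\sup_{|\vartheta-\vartheta_0|\le\nu}\ \max_{\varepsilon T\le t\le T}\ t\,\Ex_\vartheta|\hat m_t-m_t(\vartheta)|^2 .
\]

Let $I$ be the Fisher information matrix and $W$ the limiting Gram matrix of the derivatives of $m_t(\vartheta)$. Denote by $\lambda_1,\ldots,\lambda_d$ the eigenvalues of $I^{-1}W$ and put
\begin{align}
\label{Rk}
\cR_k=\min\Big\{\sum_{i=1}^d\frac{\lambda_i}{p_i}\ :\ 0\le p_i\le1,\ \sum_{i=1}^dp_i\le k\Big\},\qquad k=0,\ldots,d .
\end{align}
Then
\[
\infty=\cR_0>\cR_1=\Big(\sum_i\sqrt{\lambda_i}\Big)^2>\cR_2>\ldots>\cR_d=\sum_i\lambda_i .
\]
The last number is the bound without restrictions on memory. Suppose that the system is stable and satisfies the conditions $\mathscr A_1$--$\mathscr A_3$ of Section 2. We prove that the minimax value of $\Risk_T$, as $T\to\infty$ and then $\nu,\varepsilon\to0$, equals $\cR_k(\vartheta_0)$ whenever
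\[
T^{(n+d+k)/2}(\ln T)^{C_0}\ \le\ N_T\ =\ o\big(T^{(n+d+k+1)/2}\big).
\]
The left restriction is dropped for $k=0$ and the right one for $k=d$.

The exponent has three parts. The filter must hold $m_t$, which takes $T^{n/2}$ values, and an estimator of $\vartheta$, which takes $T^{d/2}$ values. Each direction in which it is learning at a given moment needs a counter with $T^{1/2}$ values. The lower bound says that these three parts cannot share memory, and that a fraction of a counter is of no use.

For example, take the scalar model of \cite{Kut23} with $a\ne0$. If one coefficient is unknown, the risk jumps from infinity to the efficient value at $T^{3/2}$ states. If $a,b,\sigma^2$ are all unknown, it is infinite below $T^2$ states. It is exactly twice the efficient value between $T^2$ and $T^{5/2}$ states, and efficient above.

Statistics with finitely many memory states goes back to \cite{Cov69,HC70}; see the survey \cite{BOS23}. For coin tossing with a free clock, Braverman, Garg and Woodruff \cite{BGW20} proved that detecting a bias of order $T^{-1/2}$ takes polynomially many states. Braverman, Garg and Zamir \cite{BGZ21} placed the transition from logarithmic to polynomial size at the bias $T^{-1/3}$.

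The closest work is that of Wu, Wang and Deng \cite{WWD26} on streaming estimation of a Gaussian mean. They bound the trace of the Fisher information retained by the state, pass to the risk by the van Trees inequality, and discuss running counters simultaneously or in turn. The sharing of counters and the use of the van Trees inequality are therefore not new here. All these problems have independent data and a nonrandom target. Memory in the learning of linear systems is studied in \cite{RAH26}, where the lower bound concerns predictors formed from fixed linear filters. As far as we know, neither our thresholds nor the optimality of $\cR_k$ for $k<d$ has appeared before.

The proof has four steps.
{\it
\begin{enumerate}
\item Estimate $\vartheta$ by the method of moments on a short learning interval (Section 3).
\item Compute the one-step correction with $k$ counters shared among $d$ directions, and find the error of the resulting filter (Section 4).
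\item Show that a martingale with few values can move in only a few directions (Section 5).
\item Apply this to a martingale generated by the error of an arbitrary filter (Section 6).
\end{enumerate}
}
Section 2 contains the notation and conditions, and Section 7 treats the scalar model.

\section{Fisher information}

Throughout, $\Theta$ is bounded, open and convex. The coefficients are smooth in a neighbourhood of $\bar\Theta$, and the spectral radius of $a$ is less than one on $\bar\Theta$. Then the same holds for the spectral radius of $A$ (see \cite{AM79}), and $\gamma,P,K,A$ are smooth by the implicit function theorem. Constants $C,c>0$ and $\rho\in(0,1)$ do not depend on $T,t,\vartheta$. By compactness, $a^i$, $A^i$ and their first two derivatives are $O(\rho^i)$. We put
\[
h=T^{-1/2},\qquad L=\ln T,\qquad \Lambda=\lceil L^2\rceil .
\]

A dot denotes differentiation in $\vartheta$ with the observations held fixed. So $\dot m_t$ is an $n\times d$ matrix, and $m_t,\dot m_t$ without an argument are taken at the true value. Let $\FF_t$ be generated by $X_1,\ldots,X_t$. The innovations $\zeta_t=(X_t-fm_{t-1})/\sqrt P$ are independent ${\cal N}(0,1)$, and
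\[
m_t=a\,m_{t-1}+K\sqrt P\,\zeta_t .
\]
Let $z_t\in\RR^d$ be the gradient of $f\,m_{t-1}(\vartheta)$. The score is $\sum_ts_t$, where
\[
s_t=\frac{\zeta_tz_t}{\sqrt P}+(\zeta_t^2-1)\frac{\dot P}{2P},\qquad
I_t:=\Ex_\vartheta(s_ts_t^\top|\FF_{t-1})=\frac{z_tz_t^\top}{P}+\frac{\dot P\dot P^\top}{2P^2}.
\]
The pair $\chi_t=(m_t,\dot m_t)$ solves a stable linear recursion driven by $\zeta_t$, and $z_t$ is linear in $\chi_{t-1}$. Hence all moments of $\chi_t$ and $s_t$ are bounded, and the limits
\[
I(\vartheta)=\lim_t\Ex_\vartheta I_t,\qquad W(\vartheta)=\lim_t\Ex_\vartheta\,\dot m_t^\top\dot m_t
\]
exist and are smooth. Moreover, for $t>u$,
\begin{align}
\label{forget}
\|\Ex_\vartheta(I_t|\FF_u)-I\|+\|\Ex_\vartheta(\dot m_t^\top\dot m_t|\FF_u)-W\|\le C\rho^{t-u}(1+|\chi_u|^2).
\end{align}

Let $r_i(\vartheta)=\lim_t\Ex_\vartheta X_tX_{t-i}$. The following conditions are imposed on $\bar\Theta$.
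\begin{itemize}
\item[$\mathscr A_1$.] The vectors $K,aK,\ldots,a^{n-1}K$ span $\RR^n$.
\item[$\mathscr A_2$.] The matrices $I$ and $W$ are positive definite.
\item[$\mathscr A_3$.] There is a map $\Phi:\bar\Theta\to\RR^d$, whose components are fixed finite linear combinations of the $r_i$, such that $|\Phi(\vartheta)-\Phi(\vartheta')|\ge c|\vartheta-\vartheta'|$.
\end{itemize}

\begin{remark}
\label{R1}
We have $m_t=\sum_{i<t}A^iKX_{t-i}$, and the spectral density of $X$ is bounded below. Therefore $W>0$ if and only if no nonzero direction annihilates the derivatives of all the $A^iK$. By Whittle's formula, $I>0$ if and only if no nonzero direction annihilates the derivatives of all the $r_i$. So $\mathscr A_3$ implies $I>0$, and $I(\vartheta_0)>0$ implies $\mathscr A_3$ on a small ball around $\vartheta_0$.
\end{remark}

For $\varepsilon\in(0,1)$ we also need
\[
\cR_k(\vartheta,\varepsilon)=\min\Big\{\sum_{i=1}^d\frac{\lambda_i(\vartheta)}{\varepsilon+(1-\varepsilon)p_i}\ :\ 0\le p_i\le1,\ \sum_{i=1}^dp_i\le k\Big\}.
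\]
This quantity is strictly decreasing in $k$. By compactness of the set of $p$, it increases to $\cR_k(\vartheta)$ as $\varepsilon\downarrow0$. For $k\ge1$ the function $\cR_k(\vartheta)$ is continuous on $\bar\Theta$.

\section{Method of moments estimator}

In this section and the next, an event is \emph{negligible} if its probability is $O(T^{-c})$ for every $c$, uniformly in $\vartheta$. A random quantity is $O(x_T)$ if it is bounded by $Cx_T$ outside a negligible event, simultaneously for all times concerned. The $\sigma$-algebra $\FF_t$ now also contains the random numbers used up to time $t$. We use three standard facts.
\begin{itemize}
\item[(a)] $\zeta_t=O(L)$. Hence $X_t$, $m_t(\vartheta')$ and the first two derivatives of $m_t(\vartheta')$ are $O(L)$, simultaneously for all $\vartheta'\in\Theta$.
\item[(b)] Take martingale differences which are either bounded by $x_T$, or equal to $u_t\zeta_t+u_t'(\zeta_t^2-1)$ with predictable $u_t,u_t'=O(x_T)$. Their sums over subintervals of $[1,T]$ are $O(x_TL\sqrt T)$. This is Bernstein's inequality for martingales, applied after stopping.
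\item[(c)] The sums over subintervals of $X_tX_{t-i}-r_i$ (for fixed $i$) and of $I_t-I$ are $O(L\sqrt T)$. These sums have bounded means and are, up to constants, quadratic forms in $(\zeta_t)$ with bounded operator norm. So the Hanson--Wright inequality \cite{RV13} applies.
\end{itemize}

A \emph{register} with mesh $x$ and range $y$ holds the multiples of $x$ of modulus at most $y$. Larger values are clipped. We analyse the recursions without clipping and choose the ranges so that clipping is a negligible event. \emph{Random rounding} chooses one of the two neighbouring grid points, using a fresh random number, in such a way that the error is centred.

Put $\tau_0=\lceil T/L\rceil$ and $\tau=d\tau_0$.

\begin{lemma}
\label{L1}
Let $\mathscr A_3$ hold. There is a recursion \eqref{machine} with at most $T^{(d+1)/2}L^C$ states which yields at time $\tau$ an estimator $\bar\vartheta\in\Theta$. This estimator has at most $CT^{d/2}$ possible values and satisfies $\bar\vartheta-\vartheta=O(L^3h)$.
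\end{lemma}

\begin{proof}
Let $\Phi_j=\sum_{i=0}^\ell c_{ji}r_i$. Keep the last $\ell$ observations, randomly rounded to integers $\tilde X_t$, in registers of range $L^2$. On the $j$-th of $d$ consecutive intervals of length $\tau_0$, add up the terms
\[
c_{j0}X_t^2+\sum_{i=1}^\ell c_{ji}X_t\tilde X_{t-i}.
\]
Use for this a register of mesh $1$ and range $TL^3$, with random rounding.

Given the observations, the errors $\tilde X_t-X_t$ are independent, centred and bounded by $1$. By Hoeffding's inequality and (a) they contribute $O(L^2\sqrt T)$. With (b) and (c), the sum is therefore $\tau_0\Phi_j(\vartheta)+O(L^2\sqrt T)$.

At the end of the interval, divide the sum by $\tau_0$, store it in a register of mesh $h$ and bounded range, and clear the large register. At most $d-1$ stored averages coexist with the large register, which gives $T^{(d-1)/2}\cdot T\cdot L^C$ states. Finally, let $\bar\vartheta$ be the point of a fixed $h$-net of $\Theta$ at which $\Phi$ is nearest to the vector of averages. Condition $\mathscr A_3$ gives the error bound.
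\end{proof}

\section{Adaptive filter}

\begin{theorem}
\label{T1}
Let $\mathscr A_2$, $\mathscr A_3$ hold and $1\le k\le d$. There are a constant $C_0$ and filters with at most $T^{(n+d+k)/2}L^{C_0}$ states such that, for every $\varepsilon\in(0,1)$,
\[
\sup_{\vartheta\in\Theta}\ \max_{\varepsilon T\le t\le T}\ \Big|\,t\,\Ex_\vartheta|\hat m_t-m_t(\vartheta)|^2-\cR_k(\vartheta)\Big|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
\emph{Construction.} We follow the one-step scheme of \cite{Kut23}. Store the estimator $\bar\vartheta$ of Lemma \ref{L1}. A bar over a coefficient means that it is evaluated at $\bar\vartheta$. Put $\mu=L^{-10}$.

From time $\tau$ on, run \eqref{kalman} and its differentiated version at the value $\bar\vartheta$, starting from zero. Keep the results $\tilde m_t$ and $\tilde m_t'$ in registers of range $L^2$ and meshes $\mu h$ and $\mu$ respectively, rounding to the nearest point. Let $\tilde z_t$ be obtained from the formula for $z_t$ by substituting $\bar\vartheta,\tilde m_{t-1},\tilde m'_{t-1}$. Put
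\[
\tilde e_t=X_t-\bar f\tilde m_{t-1},\qquad
\tilde s_t=\frac{\tilde e_t\tilde z_t}{\bar P}+(\tilde e_t^2-\bar P)\frac{\dot P(\bar\vartheta)}{2\bar P^2}.
\]

Choose vectors $g_1,\ldots,g_d$ with
\[
g_i^\top\bar Ig_j=\one_{\{i=j\}},\qquad g_i^\top\bar Wg_j=\bar\lambda_i\one_{\{i=j\}},
\]
and a minimizer $p$ in \eqref{Rk} at $\bar\vartheta$. Since $\bar\lambda_i/p_i\le\cR_k(\bar\vartheta)$, we have $p_i\ge c$.

Divide the time after $\tau+\Lambda$ into cycles of length $\tau_0$. Regard a cycle as a circle and lay arcs of lengths $\lfloor p_i\tau_0\rfloor$, $i=1,\ldots,d$, one after another around it. This is the wrap-around rule of \cite{McN59}. Direction $i$ is \emph{active} on its arc, which consists of at most two time intervals. At most $k$ directions are active at any time. The schedule depends only on $\bar\vartheta$ and the clock, so it costs no memory.

During an active interval of direction $i$, one of $k$ counters adds up the values $g_i^\top\tilde s_t$. The counters have mesh $\mu$ and range $L^5\sqrt T$, and use random rounding. At the end of the interval the counter is added to a register $H_i$ of mesh $\mu\sqrt T$ and range $L^5\sqrt T$, and is cleared.

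Let ${\cal T}_i(t)$ be the set of times whose terms have been added to $H_i$ by time $t$, and $n_i(t)$ its size. The output is
\[
\hat m_t=\tilde m_t+\tilde m_t'\,\hat\delta_t,\qquad \hat\delta_t=\sum_{i=1}^d\frac{H_i}{n_i(t)}\,g_i ,
\]
and it is zero as long as some $n_i(t)$ vanishes. For $t\ge\varepsilon T$ we have $n_i(t)=p_it\,(1+O(L^{-1}))$.

\emph{Number of states.} The estimator $\bar\vartheta$ has $CT^{d/2}$ values, $\tilde m_t$ has $T^{n/2}L^C$ values, and the counters together have $T^{k/2}L^C$ values. All other registers together have $L^C$ values. The learning stage needs fewer states than this product.

\emph{Expansion of the error.} Put $\delta=\vartheta-\bar\vartheta=O(L^3h)$. For $t\ge\tau+\Lambda$, the stability of $\bar A$, fact (a) and Taylor's formula give
\begin{align}
\label{reg}
m_t-\tilde m_t=\dot m_t\delta+O(\mu h),\qquad \tilde m_t'=\dot m_t+O(\mu).
\end{align}
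In the same way, for $t>\tau+\Lambda$ we have $\tilde e_t=\sqrt P\zeta_t+\varrho_t$, where $\varrho_t=z_t^\top\delta+O(\mu h)$, and $\tilde z_t=z_t+O(\mu)$. Both $\varrho_t$ and $\tilde z_t$ are predictable. Substitute these relations and
\[
\tilde e_t^2-\bar P=P(\zeta_t^2-1)+2\sqrt P\zeta_t\varrho_t+\varrho_t^2+(P-\bar P)
\]
into $\tilde s_t$. We obtain
\begin{align}
\label{score}
\tilde s_t=s_t+I_t\delta+u_t\zeta_t+u_t'(\zeta_t^2-1)+O(\mu L^4h),
\end{align}
with predictable $u_t,u_t'=O(\mu)$.

By (b) and (c), a counter for direction $i$ which has run over an interval ${\cal T}$ holds
\[
\sum_{u\in{\cal T}}g_i^\top s_u+|{\cal T}|\,g_i^\top\bar I\delta+O(\mu L^4\sqrt T).
\]
The remainder includes the rounding errors, and it also covers the rounding on transfer to $H_i$. The whole expression is $O(L^3\sqrt T)$, and each direction has $O(L)$ active intervals. So the ranges are large enough.

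Since $\sum_ig_ig_i^\top\bar I$ is the identity matrix, for $t\ge\varepsilon T$ we get
\[
\hat\delta_t-\delta=\eta_t+O(L^{-5}h),\qquad
\eta_t=\sum_{i=1}^d\frac{g_i}{n_i(t)}\sum_{u\in{\cal T}_i(t)}g_i^\top s_u .
\]
Together with \eqref{reg} this gives
\begin{align}
\label{err}
\hat m_t-m_t=\dot m_t\eta_t+O(L^{-4}h).
\end{align}
The output is always bounded by $L^C$, and $m_t$, $\dot m_t\eta_t$ have bounded moments. Hence the negligible event contributes $o(1/T)$ to the mean square error.

\emph{Mean square error.} The vectors $g_i$ and the sets ${\cal T}_i(t)$ are $\FF_\tau$-measurable. Let $\eta_t'$ be $\eta_t$ without the terms $u>t-\Lambda$. The $L^4$-norm of $\eta_t-\eta_t'$ is $O(\Lambda/T)$. The $L^4$-norm of $\eta'_t$ is $O(h)$ by Burkholder's inequality. Apply \eqref{forget} first at time $t-\Lambda$ and then at time $\tau$. Since $\bar W$ is diagonal in the basis $(g_i)$, we find
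\[
\Ex_\vartheta|\dot m_t\eta_t|^2=\Ex_\vartheta\,\eta_t'^\top\bar W\eta_t'+o(T^{-1})
=\Ex_\vartheta\sum_i\frac{\bar\lambda_i}{n_i(t)}+o(T^{-1})
=\frac{\Ex_\vartheta\cR_k(\bar\vartheta)}{t}+o(T^{-1}),
\]
uniformly in $\vartheta$ and $t\in[\varepsilon T,T]$. The uniform continuity of $\cR_k$ completes the proof.
\end{proof}

\section{Martingales with few values}

The next lemma is a discrete analogue of Krylov's estimate for the distribution of a stochastic integral \cite[Chapter 2]{Kry80}. For difference operators, estimates of this type are given in \cite{KT93}. The idea of measuring the slopes of a convex envelope is Aleksandrov's. We need a version without any lattice structure or upper bound on the jumps, and we prove it directly.

\begin{lemma}
\label{L2}
Let $(M_j,{\cal G}_j)$, $0\le j\le J$, be a martingale in $\RR^q$ with $|M_j|\le R$, and let $0<\delta\le R$. Let $\Gamma_j$ be a nonrandom Borel set which can be covered by $n_j$ sets of diameter at most $\delta/4$. Denote by $E_j$ the event that $M_j\in\Gamma_j$ and
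\[
\Ex\big([u^\top(M_{j+1}-M_j)]^+\,\big|\,{\cal G}_j\big)\ge\delta\quad\text{for all unit vectors }u .
\]
Then
\[
\sum_{j<J}\Pb(E_j)\le\Big[(q+1)\Big(\frac{24R}{\delta}\Big)^q\sum_{j<J}n_j\Big]^{1/(q+1)} .
\]
\end{lemma}

\begin{proof}
Put $r=\delta/2$ and let $\mathbb B$ be the closed ball of radius $2R$. Let $\phi$ be a convex function on $\mathbb B$. Call a point $x$ with $|x|\le R$ \emph{flat} for $\phi$ if some subgradient $p$ at $x$ satisfies
\[
\phi(x+y)\le\phi(x)+p^\top y+1\qquad\text{for all }|y|\le r .
\]
We define convex functions backwards, starting from $\phi_J=0$. Let $\Gamma_j'$ be the set of points of $\Gamma_j$ which are flat for $\phi_{j+1}$. Let $\phi_j$ be the largest convex function on $\mathbb B$ not exceeding $\phi_{j+1}-\one_{\Gamma_j'}$.

We claim that
\begin{align}
\label{sub}
\Ex(\phi_{j+1}(M_{j+1})|{\cal G}_j)\ge\phi_j(M_j)+\one_{E_j}.
\end{align}
Outside $E_j$, and also when $M_j\in\Gamma_j'$, this follows from Jensen's inequality.

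In the remaining case $x=M_j$ is not flat. Take a subgradient $p$ of $\phi_{j+1}$ at $x$ and put
\[
g(y)=\phi_{j+1}(x+y)-\phi_{j+1}(x)-p^\top y\ge0 .
\]
Then $g(y_0)>1$ for some $|y_0|\le r$. Let $v$ be a subgradient of $g$ at $y_0$. From $g(0)=0$ we get $|v|r>1$. Also $g(y)\ge v^\top(y-y_0)$ and $g\ge0$, so $g(y)\ge(v^\top y)^+-|v|r$. On $E_j$ the conditional mean of $g(M_{j+1}-M_j)$ is therefore at least $|v|(\delta-r)>1$. This proves \eqref{sub}.

Put $\Sigma=\sum_j\Pb(E_j)$. Summing \eqref{sub} gives $\Ex\phi_0(M_0)\le-\Sigma$. Hence $\phi_0(x)\le-\Sigma$ for some $|x|\le R$.

Consider the Legendre transforms $\phi_j^*(p)=\sup_{x\in\mathbb B}(p^\top x-\phi_j(x))$. We have $\phi_J^*(p)=2R|p|$, $\phi_0^*(p)\ge\Sigma-R|p|$ and $\phi_0^*\ge\phi_J^*$. With $c_q$ the volume of the unit ball,
\begin{align}
\label{low}
\int(\phi_0^*-\phi_J^*)\,{\rm d}p\ge\int(\Sigma-3R|p|)^+{\rm d}p=\frac{c_q\,\Sigma^{q+1}}{(q+1)(3R)^q}.
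\end{align}

Now fix $j$ and write $\phi=\phi_{j+1}$. The functions $\phi_j$ and $\phi-\one_{\Gamma_j'}$ have the same affine minorants, and hence the same transform. So $0\le\phi_j^*-\phi^*\le1$. If $\phi_j^*(p)>\phi^*(p)$, then $p^\top x-\phi(x)+1>\phi^*(p)$ for some $x\in\Gamma_j'$. This implies
\[
p^\top y<\phi(x+y)-\phi(x)+1,\qquad |y|\le r .
\]
In each covering set which meets $\Gamma_j'$, fix one flat point $x_0$ with its subgradient $p_0$. If $x$ lies in this set and $|y|\le r/2$, then
\[
\phi(x+y)\le\phi(x_0)+p_0^\top(x+y-x_0)+1\le\phi(x)+p_0^\top y+1 .
\]
Thus $(p-p_0)^\top y<2$ for all $|y|\le r/2$, and so $|p-p_0|\le8/\delta$. Consequently
\[
\int(\phi_j^*-\phi_{j+1}^*)\,{\rm d}p\le n_j\,c_q\,(8/\delta)^q .
\]
Sum over $j$ and compare with \eqref{low}.
\end{proof}

\section{Asymptotic efficiency}

\begin{theorem}
\label{T2}
Let $\mathscr A_1$, $\mathscr A_2$ hold and $0\le k\le d$. If $k<d$, suppose that
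\[
N_T=o\big(T^{(n+d+k+1)/2}\big).
\]
Then, for any filters with $N_T$ states and any $\vartheta_0\in\Theta$, $\nu>0$, $\varepsilon\in(0,1)$,
\[
\liminf_{T\to\infty}\Risk_T(\hat m;\vartheta_0,\nu,\varepsilon)\ge\cR_k(\vartheta_0,\varepsilon).
\]
The same holds along any subsequence of values of $T$.
\end{theorem}

For $k=d$ this is the vector form of the bound in \cite{Kut23}. The new cases are $k<d$.

\begin{proof}
Suppose that $\Risk_T\le r<\infty$ along a subsequence. All limits below are taken along it. We must show that $r\ge\cR_k(\vartheta_0,\varepsilon)$.

After a linear change of the parameter, $I(\vartheta_0)$ is the identity and $W(\vartheta_0)=W_0=\diag(\lambda_i)$. By Remark \ref{R1} there is an $\ell$ such that
\[
\Pi(\vartheta)=(K,AK,\ldots,A^{\ell-1}K)
\]
has an injective differential at $\vartheta_0$. Fix $\beta\in(0,1/4)$. Take a ball around $\vartheta_0$, contained in the given neighbourhood, on which
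\[
\|I\|\le1+\beta,\qquad (1-\beta)W_0\le W\le(1+\beta)W_0,\qquad |\Pi(\vartheta)-\Pi(\vartheta')|\ge c|\vartheta-\vartheta'| .
\]
Let $\pi$ be a smooth density with finite Fisher information supported in this ball.

From now on $\vartheta$ is random with density $\pi$, and $\Pb,\Ex$ refer to the joint law. The $\sigma$-algebra $\FF_t$ is generated by $\vartheta,U,X_1,\ldots,X_t$. Constants may depend on all the quantities fixed so far. With $t_0=\lceil\varepsilon T\rceil$ we have
\begin{align}
\label{hyp}
\Ex|\hat m_T-m_T|^2\le\frac rT,\qquad \Ex|\hat m_t-m_t|^2\le\frac{C}{T},\quad t_0\le t\le T .
\end{align}

\emph{Correlation of the error with the score.} Put
\[
\psi(\vartheta)=\sum_{i<\Lambda}A^iKX_{T-i},\qquad Z=\dot\psi,\qquad e=\sqrt T(\hat m_T-\psi),\qquad \Delta=h\sum_{t\le T}s_t .
\]
The differences $m_T-\psi$ and $\dot m_T-Z$ are $O(\rho^\Lambda)$ in every $L^p$. In particular $\Ex|e|^2\le r+o(1)$.

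Let $Z_i$ be the $i$-th column of $Z$ and ${\cal L}$ the likelihood. As in the proof of the van Trees inequality \cite{GL95}, the $\vartheta_i$-derivative of $(\hat m_T-\psi)^\top Z_i\,\pi\,{\cal L}$ integrates to zero. This gives
\[
\Ex\,e^\top Z_i\,\Delta_i=\Ex|Z_i|^2-h\,\Ex\,e^\top\Big(\partial_iZ_i+Z_i\frac{\partial_i\pi}{\pi}\Big)\ge(1-\beta)\lambda_i+o(1).
\]
Let $\mathbb A=\{|e|\le R,\ \|Z\|\le R\}$ and define the bounded random vector
\[
V=W_0^{-1/2}Z^\top e\,\one_{\mathbb A}\in\RR^d .
\]
All moments of $Z$ and $\Delta$ are bounded, and $\Pb(\mathbb A^c)\le CR^{-2}$. H\"older's inequality gives $\Ex|e|\,\|Z\|\,|\Delta|\one_{\mathbb A^c}\le CR^{-1/2}$. So we can fix $R$ such that
\begin{align}
\label{corr}
\liminf\Ex V_i\Delta_i\ge(1-2\beta)\sqrt{\lambda_i},\qquad i=1,\ldots,d .
\end{align}

\emph{The martingale.} Fix an integer $B\ge n$ and put $t_j=t_0+jB$. Let $J$ be the largest index with $t_J\le T-\Lambda$, so that $JB/T\to1-\varepsilon$. Write $\Ex_j$ for the conditional expectation given $\FF_{t_j}$, and define
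\[
M_j=\Ex_jV,\qquad D_j=M_j-M_{j-1},\qquad \xi_j=B^{-1/2}\sum_{t_{j-1}<t\le t_j}s_t,\qquad \Xi_j=\Ex_{j-1}D_j\xi_j^\top .
\]
By \eqref{forget} we may take $B$ so large that
\begin{align}
\label{block}
\Ex\big\|\Ex_{j-1}\xi_j\xi_j^\top\big\|\le1+2\beta .
\end{align}
Since $M_J$ is bounded, \eqref{forget} also gives
\[
\Ex|M_J|^2=\Ex V^\top M_J\le\big(\Ex|e|^2\big)^{1/2}\big(\Ex|ZW_0^{-1/2}M_J|^2\big)^{1/2}
\le\Big[r(1+\beta)\Ex|M_J|^2+o(1)\Big]^{1/2}.
\]
Therefore
\begin{align}
\label{qv}
\Ex|M_0|^2+\sum_{j=1}^J\Ex|D_j|^2=\Ex|M_J|^2\le(1+\beta)r+o(1).
\end{align}

The restriction on memory enters only through the next two lemmas. The \emph{average probability} of events $E_1,\ldots,E_J$ means $J^{-1}\sum_j\Pb(E_j)$.

\begin{lemma}
\label{L3}
For every $\eta>0$ there are sets $\Gamma_j\subset\RR^d$, $0\le j<J$, depending only on $(\vartheta,U)$, with the following properties for large $T$. The set $\Gamma_j$ is a union of $n_j$ cubes of side $h$, where
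\[
\Ex\,n_j\le C_\eta N_T\,T^{-(n+d)/2}.
\]
The events $\{M_{j-1}\notin\Gamma_{j-1}\}$ have average probability at most $\eta$.
\end{lemma}

\begin{proof}
We suppress the dependence on $U$ in the notation.

First, the state determines the parameter. Let $t_0\le t\le T-\ell$ and $x_i=X_{t+\ell-i}$ for $0\le i<\ell$. Then
\[
m_{t+\ell}=A^\ell m_t+\sum_{i<\ell}A^iKx_i,\qquad \hat m_{t+\ell}=g_t(S_t,x),
\]
where the function $g_t$ is determined by the filter. For a state $\varsigma$, project $g_t(\varsigma,\cdot)$ in $L^2([-1,1]^\ell)$ onto the affine functions. Let $\hat\Pi_t(\varsigma)$ be the array of coefficients of the $x_i$ in this projection. It does not depend on $\vartheta$.

On $\{|m_t|\le y\}$ the conditional density of $x$ given $\FF_t$ is bounded below on $[-1,1]^\ell$. Hence, on this event,
\[
|\hat\Pi_t(S_t)-\Pi(\vartheta)|^2\le C_y\,\Ex\big(|\hat m_{t+\ell}-m_{t+\ell}|^2\,\big|\,\FF_t\big).
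\]
By \eqref{hyp}, $|\hat\Pi_t(S_t)-\Pi(\vartheta)|/h$ is bounded in probability, uniformly in $t$ and $T$.

Second, the state and the parameter almost determine $M_j$. The vector $V$ is a function of $\vartheta$, $S_{t_j}$ and the observations after $t_j$. The conditional law of these observations depends only on $\vartheta$ and $m_{t_j}$. So $M_j=\Psi_j(S_{t_j},m_{t_j})$, where $\Psi_j$ also depends on $\vartheta$. The Kullback--Leibler divergence between the conditional laws for two values $m,m'$ is at most
\[
\frac1{2P}\sum_{i\ge0}\big(fA^i(m-m')\big)^2\le C|m-m'|^2 .
\]
Since $V$ is bounded, Pinsker's inequality shows that $\Psi_j(\varsigma,\cdot)$ is Lipschitz, uniformly in $j,\varsigma,T$. With $y_j(\varsigma)=\Psi_j(\varsigma,G_{t_j}(\varsigma))$ we obtain
\[
|M_j-y_j(S_{t_j})|\le C|\hat m_{t_j}-m_{t_j}| .
\]

Combine these two facts with \eqref{hyp} and \eqref{qv}. There is a constant $H$ such that the events
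\[
\mathbb G_j=\Big\{|\hat\Pi_{t_j}(S_{t_j})-\Pi(\vartheta)|\le Hh,\quad |\hat m_{t_j}-m_{t_j}|\le Hh,\quad |y_j(S_{t_j})-M_{j-1}|\le Hh\Big\}
\]
have average probability at least $1-\eta/2$.

Let ${\cal S}_j=\{\varsigma:|\hat\Pi_{t_j}(\varsigma)-\Pi(\vartheta)|\le Hh\}$. A given state belongs to ${\cal S}_j$ only for $\vartheta$ in a set of diameter at most $CHh$. Therefore
\[
\Ex|{\cal S}_j|\le CH^dN_Th^d .
\]
Partition $\RR^d$ into cubes of side $h$. For a cube $\mathsf Q$, let ${\cal S}_j(\mathsf Q)$ consist of those $\varsigma\in{\cal S}_j$ for which $y_j(\varsigma)$ is within distance $Hh$ of $\mathsf Q$. For a constant $\kappa>0$ to be chosen, let $\Gamma_{j-1}$ be the union of the cubes with $|{\cal S}_j(\mathsf Q)|\ge\kappa h^{-n}$. Each state is counted for at most $(2H+3)^d$ cubes. Hence
\[
n_{j-1}\le(2H+3)^d\,|{\cal S}_j|\,h^n/\kappa ,
\]
which gives the bound on $\Ex\,n_{j-1}$.

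Suppose that $M_{j-1}$ lies in a cube $\mathsf Q$ outside $\Gamma_{j-1}$ and that $\mathbb G_j$ occurs. Then $S_{t_j}\in{\cal S}_j(\mathsf Q)$. So $m_{t_j}$ lies in one of fewer than $\kappa h^{-n}$ balls of radius $Hh$, with centres $G_{t_j}(\varsigma)$, $\varsigma\in{\cal S}_j(\mathsf Q)$. This family of balls is $\FF_{t_{j-1}}$-measurable.

Given $\FF_{t_{j-1}}$, the vector $m_{t_j}$ is Gaussian with covariance $P\sum_{i<B}a^iK(a^iK)^\top$. By $\mathscr A_1$ its density is uniformly bounded. Thus
\[
\Pb\big(\{M_{j-1}\notin\Gamma_{j-1}\}\cap\mathbb G_j\big)\le C\kappa H^n ,
\]
and this is at most $\eta/2$ for small $\kappa$.
\end{proof}

Denote the singular values of a matrix by $\sv_1\ge\sv_2\ge\ldots$, with $\sv_{d+1}=0$.

\begin{lemma}
\label{L4}
We have $\;h\sum_{j=1}^J\Ex\,\sv_{k+1}(\Xi_j)\to0$.
\end{lemma}

\begin{proof}
We may assume that $q=k+1\le d$. Put $x_j=\sv_q(\Xi_j)/h$. Then
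\[
x_j\le\big(T\,\Ex_{j-1}|D_j|^2\big)^{1/2}\big(\Ex_{j-1}|\xi_j|^2\big)^{1/2}.
\]
With respect to average probability, the first factor is bounded in $L^2$ by \eqref{qv}, and the second is bounded in $L^6$. So $x_j$ is bounded in $L^{3/2}$, and it suffices to prove that it tends to zero in average probability.

Fix $\eta>0$ and take the sets $\Gamma_j$ of Lemma \ref{L3}. For a large constant $H$, the relations
\begin{align}
\label{good}
M_{j-1}\in\Gamma_{j-1},\qquad T\,\Ex_{j-1}|D_j|^2\le H,\qquad \Ex_{j-1}|\xi_j|^3\le H
\end{align}
hold with average probability at least $1-2\eta$.

Suppose that \eqref{good} holds and $x_j\ge\eta$. Then $\Xi_j\Xi_j^\top\ge(\eta h)^2OO^\top$ for some $d\times q$ matrix $O$ with orthonormal columns. By the Cauchy--Binet formula, some set ${\cal I}$ of $q$ rows of $O$ has determinant of modulus at least $c_0=\binom dq^{-1/2}$. The singular values of this submatrix are at most one, so all of them are at least $c_0$. Hence, for every unit vector $u$ supported on ${\cal I}$, the variable $y=u^\top D_j$ satisfies
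\[
c_0\eta h\le|\Ex_{j-1}y\,\xi_j|\le\big(\Ex_{j-1}|y|\cdot\Ex_{j-1}y^2\cdot\Ex_{j-1}|\xi_j|^3\big)^{1/3}
\]
by H\"older's inequality. As $y$ is conditionally centred,
\[
\Ex_{j-1}y^+\ge\delta:=\frac{(c_0\eta)^3}{2H^2}\,h .
\]

For each ${\cal I}$, apply Lemma \ref{L2}, conditionally on $(\vartheta,U)$, to the projection of the bounded martingale $M$ onto the coordinates in ${\cal I}$. The projection of $\Gamma_j$ is covered by $Cn_j$ sets of diameter $\delta/4$. Sum over ${\cal I}$ and use Jensen's inequality. We get
\[
\sum_j\Pb\big(x_j\ge\eta\text{ and \eqref{good} holds}\big)\le C\Big(T^{q/2}\sum_j\Ex\,n_j\Big)^{\frac1{q+1}}
\le CT\Big(\frac{N_T}{T^{(n+d+q)/2}}\Big)^{\frac1{q+1}}=o(T).
\]
So the average probability of $\{x_j\ge\eta\}$ is at most $2\eta+o(1)$, and $\eta$ is arbitrary.
\end{proof}

\emph{End of the proof of Theorem \ref{T2}.} Write $\cR=\cR_k(\vartheta_0,\varepsilon)$ and let $p$ be a minimizer in its definition. Put
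\[
\omega_i=\varepsilon+(1-\varepsilon)p_i,\qquad \varkappa_i=\sqrt{\lambda_i}/\omega_i,\qquad Q=\diag(\varkappa_i).
\]
Let $Q_k^2$ be the sum of the $k$ largest of the numbers $\varkappa_i^2$. The first order condition says that $p$ maximizes $\sum p_i'\varkappa_i^2$ over all admissible $p'$. Hence $\sum p_i\varkappa_i^2=Q_k^2$, and
\begin{align}
\label{dual}
\sum_i\varkappa_i\sqrt{\lambda_i}=\cR,\qquad \varepsilon Q_d^2+(1-\varepsilon)Q_k^2=\sum_i\omega_i\varkappa_i^2=\cR .
\end{align}
For $\varepsilon=0$ this is the duality known for the $k$-support norm \cite{AFS12}.

Let $\Delta^0=h\sum_{t\le t_0}s_t$. The terms of $\Delta$ with $t>t_J$ contribute $o(1)$ in $L^2$, and $\Ex V\xi_j^\top=\Ex\,\Xi_j$. Therefore
\begin{align}
\label{split}
\Ex V^\top Q\Delta=\Ex M_0^\top Q\Delta^0+h\sqrt B\sum_j\Ex\tr(Q\Xi_j)+o(1).
\end{align}
For the first term we use $\Ex|Q\Delta^0|^2\le(1+\beta)\varepsilon Q_d^2+o(1)$. For the second, von Neumann's trace inequality and the Cauchy--Schwarz inequality give
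\[
\tr(Q\Xi_j)\le Q_k\|\Xi_j\|_{\rm HS}+\tr Q\cdot\sv_{k+1}(\Xi_j),\qquad
\|\Xi_j\|_{\rm HS}^2\le\big\|\Ex_{j-1}\xi_j\xi_j^\top\big\|\;\Ex_{j-1}|D_j|^2 .
\]
By \eqref{block} and Lemma \ref{L4}, the right side of \eqref{split} is at most
\[
\sqrt{1+2\beta}\,\Big[\sqrt\varepsilon\,Q_d\,\big(\Ex|M_0|^2\big)^{1/2}+\sqrt{1-\varepsilon}\,Q_k\Big(\sum_j\Ex|D_j|^2\Big)^{1/2}\Big]+o(1).
\]
By \eqref{qv} and \eqref{dual}, this is at most $(1+2\beta)\sqrt{\cR r}+o(1)$. By \eqref{corr} and \eqref{dual}, the left side of \eqref{split} is at least $(1-2\beta)\cR+o(1)$. Letting $\beta\to0$ gives $r\ge\cR$.
\end{proof}

Let $\Risk_T^*(N;\vartheta_0,\nu,\varepsilon)$ be the infimum of $\Risk_T$ over all filters with $N$ states.

\begin{theorem}
\label{T3}
Let $\mathscr A_1$--$\mathscr A_3$ hold and $0\le k\le d$. Suppose that $N_T\ge T^{(n+d+k)/2}L^{C_0}$ if $k>0$, and that $N_T=o(T^{(n+d+k+1)/2})$ if $k<d$. Then, for every $\vartheta_0\in\Theta$,
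\[
\lim_{\nu,\varepsilon\to0}\liminf_{T\to\infty}\Risk_T^*(N_T;\vartheta_0,\nu,\varepsilon)
=\lim_{\nu,\varepsilon\to0}\limsup_{T\to\infty}\Risk_T^*(N_T;\vartheta_0,\nu,\varepsilon)=\cR_k(\vartheta_0).
\]
\end{theorem}

\begin{proof}
Combine Theorems \ref{T1} and \ref{T2} with the continuity of $\cR_k$ and the convergence $\cR_k(\vartheta_0,\varepsilon)\uparrow\cR_k(\vartheta_0)$.
\end{proof}

\begin{remark}
\label{R2}
The memory needed for efficiency does not depend on $\varepsilon$. Indeed, $\cR_{d-1}(\vartheta_0,\varepsilon)>\cR_d(\vartheta_0)$ for every $\varepsilon<1$. So a filter which attains the unrestricted bound uniformly on a single interval $[\varepsilon T,T]$ must satisfy $\liminf N_TT^{-(n+2d)/2}>0$. Together with Theorem \ref{T1}, the least memory of an efficient filter is
\[
\frac{n+2d}{2}\,\log_2T+O(\ln\ln T)\quad\text{bits}.
\]
For $k=0$ the bound of Theorem \ref{T2} is $\cR_d/\varepsilon$. This is the value one would get by learning efficiently up to time $\varepsilon T$ and not at all afterwards.
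\end{remark}

\begin{remark}
We have not determined the constant when $N_T$ is within a power of $\ln T$ of a threshold. Nor do we claim that Theorem \ref{T2} is sharp for fixed $\varepsilon$ and $k<d$.
\end{remark}

\section{Scalar model}

Let $n=1$, and suppose that $0<|a|<1$ and $b,f,\sigma>0$ on $\bar\Theta$. The Riccati equation becomes $b^2=\gamma(1-aA)$, where $A=a\sigma^2/P$. Hence
\begin{align}
\label{scalar}
fK=a-A\ne0,\qquad \frac{f^2b^2}{\sigma^2}=\frac{(a-A)(1-aA)}{A}.
\end{align}
The autocovariances are
\[
r_0=\sigma^2+\frac{f^2b^2}{1-a^2},\qquad r_1=a(r_0-\sigma^2),\qquad r_2=ar_1 .
\]

\subsection{One or two unknown parameters}

\begin{proposition}
\label{P1}
Let $\vartheta$ be one of $a,b,f,\sigma^2$, or one of the pairs $(a,b)$, $(a,f)$, the other coefficients being known. Then $\mathscr A_1$--$\mathscr A_3$ hold.
\end{proposition}

\begin{proof}
Condition $\mathscr A_1$ holds because $K\neq0$. For $\mathscr A_3$ take $\Phi=r_1$ if $\vartheta=a$, $\Phi=r_0$ in the other one-dimensional cases, and $\Phi=(r_0,r_1)$ for the pairs. Each of these maps has a smooth inverse. By Remark \ref{R1}, $I>0$.

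To prove $W>0$, consider a direction in which the derivatives of $K$ and $AK$ vanish. Then the derivative of $A$ vanishes too. If $f$ is known, \eqref{scalar} shows that the derivatives of $a$ and of $b/\sigma$ vanish, so the direction is zero.

If $f$ is unknown, then $b,\sigma$ are known, and \eqref{scalar} gives
\[
\frac{K^2\sigma^2}{b^2}=\frac{A(a-A)}{1-aA}.
\]
The partial derivative of the right side in $a$ is $A(1-A^2)/(1-aA)^2\ne0$. So the derivative of $a$ vanishes, and then so does that of $f=(a-A)/K$.
\end{proof}

With one unknown parameter there is thus a single threshold, $T^{3/2}$. For $\vartheta=b$ we have $\dot m_t=A\dot m_{t-1}+\dot K\sqrt P\zeta_t$ and $f\dot K=A\dot P/P$. This gives
\[
\cR_1=\frac WI=\frac{2A^2P}{f^2(1+A^2)},
\]
which is the constant $S_b^\star(\vartheta)^2$ of \cite{Kut23}. For the pairs, the thresholds are $T^2$ and $T^{5/2}$. The risk between them exceeds the efficient value by $2\sqrt{\lambda_1\lambda_2}$.

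\subsection{Unknown parameter $(a,b,\sigma^2)$}

Here $W$ is degenerate, because $m_t$ does not change when $b$ and $\sigma$ are multiplied by the same number. The common scale turns out to cost only a power of $\ln T$ in the number of states.

\begin{proposition}
\label{P2}
Let $f$ be known and $(a,b,\sigma^2)$ unknown. Then, for some constant $C_0$, both limits in Theorem \ref{T3} equal
\[
\begin{cases}
\infty, & N_T=o(T^2),\\
4P/f^2, & T^2L^{C_0}\le N_T=o(T^{5/2}),\\
2P/f^2, & N_T\ge T^{5/2}L^{C_0},
\end{cases}
\]
where $P$ is taken at the centre of the neighbourhood.
\end{proposition}

\begin{proof}
By \eqref{scalar} and $\sigma^2=PA/a$, we can use $(a,A,P)$ as smooth coordinates. For each sign of $a$, the pair $(a,A)$ ranges over the triangle $0<A/a<1$, $|a|<1$, and $P>0$ is free. So we may enlarge the parameter set to the product of a convex set of values of $(a,A)$ and an interval of values of $P$. The filter \eqref{kalman} depends only on $(a,A)$.

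Fix $P$ and regard $(a,A)$ as the parameter. Then $\dot P=0$ and $z_t=f\dot m_{t-1}^\top$. Hence $I=f^2W/P$ and $\lambda_1=\lambda_2=P/f^2$. The map $(a,A)\mapsto(K,AK)$ has an injective differential, so $\mathscr A_2$ holds. Theorem \ref{T2} with $n=1$, $d=2$ gives the three lower bounds.

For the upper bounds, apply Lemma \ref{L1} to all three parameters, with $\Phi=(r_0,r_1,r_2)$. This takes $T^2L^C$ states. Keep the estimator of $(a,A)$ on an $h$-net, but round the estimator of $P$ to mesh $\mu$. The latter then has $O(L^{10})$ values and satisfies $\bar P=P+O(\mu)$.

Now run the filter of Theorem \ref{T1} for the parameter $(a,A)$, with $\tilde s_t=\tilde e_t\tilde z_t/\bar P$. The matrix $I$ does not depend on $P$, and $W$ is proportional to $P$. Using $\bar P$ in place of $P$ multiplies $\tilde s_t$ by an $\FF_\tau$-measurable factor $1+O(\mu)$. This adds at most a factor $L$ to $u_t$ and to the remainders in \eqref{score} and \eqref{err}. The last remainder is still $o(h)$, so the computation of the mean square error is unchanged.
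\end{proof}

\end{document}
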